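# Growth of wide synfire chains from one excitable neuron under slow spike timing dependent plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations of small networks indicate that spike timing dependent plasticity (STDP) and heterosynaptic competition can build wide synfire chains without a training signal. Here we prove such a result for every width and length, in excitatory networks of linear Poisson neurons, in the limit of slow learning at fixed network size. The initial weights are vanishingly small, all inputs are constant, and exactly one neuron is active enough for its outgoing synapses to overcome self depression. We give explicit conditions on the STDP motif coefficients and on the competition, which depend on the width of the chain but not on its length. Under these conditions, with probability tending to one, spike noise organizes all the neurons into a single chain of fully connected successive layers. The conditions can be met with any antisymmetric Hebbian STDP function with exponential tails, given a log-concave synaptic current and a sufficiently long axonal delay.

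## Author Summary

In a synfire chain, each group of neurons drives the next. To build one, the members of a group must agree on their targets, and the growing circuit must avoid shortcuts, branches and loops. We prove that local plasticity can meet all these demands in a simple spiking model, provided that learning is slow and the parameters satisfy explicit inequalities. The network begins essentially unconnected, and no neurons are stimulated together. One slightly more excitable neuron starts the chain, and chance coincidences between spikes decide which neurons join each later group.

## Introduction

Synfire chains were proposed as a substrate for precisely timed cortical activity [1], and they are a leading model for the songbird nucleus HVC [2]. A basic question is whether local plasticity can produce this architecture when the inputs to the network contain no trace of it.

Most models of chain formation rely on a stimulated seed. A group of neurons is repeatedly made to fire together, recruits a second group, and so on [3–6]. The input then supplies the synchrony that makes a group select common targets. Even so, growth may stop early when the chain closes on itself [6]. Fiete et al. [7] obtained chains of single neurons from STDP and heterosynaptic competition, but used correlated inputs to obtain wide chains. Wide, sparsely connected chains appeared without such inputs in simulations of a discrete time model [8].

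Ravid Tannenbaum and Burak [9] identified an internal source of cooperation. They expanded the drift generated by STDP in a network of linear Poisson neurons as a sum over structural motifs. One third order motif encourages neurons with a common input to acquire common outputs. In simulations of twenty neurons, it led to wide chains under constant input. They left open how the result depends on the size of the network and of its groups. Rigorous work on stochastic STDP includes averaging principles and convergence for single postsynaptic neurons [10, 11]. We know of no proof that a recurrent spiking network with constant inputs forms a wide chain.

**Chains of arbitrary size.** Here we give such a proof for an excitatory version of the model of [9]. It applies to the spiking process itself and includes motifs of all orders. The network starts from vanishing weights, and one neuron receives a larger constant input than the others. Under explicit parameter conditions, and as the learning rate tends to zero, the network forms a single chain of prescribed width that contains every neuron. We also determine, to leading order, when each layer appears.

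## Results

### The plastic network and its synaptic drift

We consider $N\ge2$ neurons with spike trains $S_i$, constant inputs $b_i>0$, and intensities

$$\lambda_i(t)=b_i+\sum_k W_{ik}(t-)\sum_{s\in S_k,\;0<s<t}a(t-s).\tag{1}$$

The synaptic current $a$ is a probability density on $[0,\infty)$, and $W_{ii}=0$. A spike of $i$ at time $t$ and a spike of $j\neq i$ at time $s$ add $\eta F(t-s)$ to $W_{ij}$ at time $\max(s,t)$. Here $\eta$ is the learning rate and $F$ is the STDP function. Throughout, $a$ and $|F|$ are bounded by $Ce^{-c|t|}$ for some positive constants. Between spikes,

$$\dot W_{ij}=-\eta\Big[\mu W_{ij}+\phi\Big(\sum_kW_{ik}\Big)+\phi\Big(\sum_kW_{kj}\Big)\Big],\qquad \phi(x)=\psi\,(x-W_{\max})_+ .\tag{2}$$

These terms describe self depression and heterosynaptic competition [7]. All weights are clipped to $[0,w]$. This is the model of [9] without inhibition and without the constant growth term.

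For fixed weights with row sums below one, the firing rates are $r=(I-W)^{-1}b$. The mean STDP drift, in units of $\eta$, is [9, 12]

$$\Delta_{ij}(W)=f_0r_ir_j+\sum_{\alpha+\beta\ge1}f_{\alpha,\beta}\sum_k r_k(W^\alpha)_{ik}(W^\beta)_{jk},\qquad i\ne j.\tag{3}$$

Here $f_0=\int F$, and the coefficient of the motif $\{\alpha,\beta\}$ is

$$f_{\alpha,\beta}=\mathbb E\,F(Z_1+\dots+Z_\alpha-Z'_1-\dots-Z'_\beta),\tag{4}$$

where the $Z_k,Z'_k$ are independent with density $a$.

### A single chain of any width and length emerges

Fix a width $M\ge2$ with $\rho=Mw<1$. Let neuron 1 have the largest input, and put $b_{\min}=\min_ib_i$ and $\bar r=b_1/(1-\rho)$. Define

$$\begin{aligned}
\theta_-&=\min\big\{f_{1,0}b_1,\ b_{\min}[(1+w)f_{1,0}+\rho wf_{2,1}]\big\}-\mu,\\
\theta_+&=\bar r\sum_{\beta\ge0}f_{\beta+1,\beta}\,\rho^{2\beta},\qquad
\sigma=\bar r\,\sup_{n\ge2}\sum_{\beta\ge0}(f_{\beta+n,\beta})_+\,\rho^{2\beta+n-1}.
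\end{aligned}\tag{5}$$

The numbers $\theta_\pm$ bound the reinforcement of synapses between successive layers. The number $\sigma$ bounds the reinforcement of synapses that skip a layer. We impose three conditions.

**(A) Signs of the motifs.** $f_0=0$; $f_{\beta+1,\beta}>0$ for $\beta\ge0$; and $f_{\alpha,\beta}<0$ for $0\le\alpha\le\beta$ with $\beta\ge1$.

**(B) One starter neuron.** $f_{1,0}b_1>\mu>f_{1,0}b_i$ for all $i\ne1$.

**(C) Competition.** With $p=\phi(\rho)$,
$$\sigma<p/w<\theta_-/2,\qquad \psi\ge2\theta_++2Mp/w .$$

Whenever $2\sigma<\theta_-$, condition (C) can be met by taking $\psi$ large and $W_{\max}=Mw-p/\psi$. The conditions are unaffected by adding neurons whose inputs lie in the range of $b_2,\dots,b_N$.

Let $K=\lceil(N-1)/M\rceil$. A *layering* is an ordered partition $L_0,\dots,L_K$ of the neurons with $L_0=\{1\}$ and $|L_m|=M$ for $1\le m<K$. Let $A_\ell$ be the matrix with weight $w$ on every synapse from $L_m$ to $L_{m+1}$, for $m<\ell$, and zero elsewhere. Thus $A_0=0$, and $A_K$ is the complete chain.

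With $r$ the firing rates of $A_\ell$, define a symmetric matrix indexed by $L_\ell$:

$$(Q_\ell)_{kj}=(f_{1,0}r_j-\mu)\delta_{kj}+\nu_\ell,\qquad
\nu_\ell=w^2\sum_{\beta=1}^{\ell}f_{\beta+1,\beta}\,\rho^{2\beta-2}\sum_{i\in L_{\ell-\beta}}r_i .\tag{6}$$

Under (A)–(C), its largest eigenvalue $\theta_\ell$ lies in $[\theta_-,\theta_+]$ for $\ell<K$ (*Methods*). Put

$$T_\ell=\frac{\ln(1/\eta)}{2\eta}\sum_{m<\ell}\frac1{\theta_m}.\tag{7}$$

**Theorem 1.** *Fix $N$, $M$ and parameters satisfying (A)–(C), and let all initial weights lie in $[0,\sqrt\eta\,]$. For every $\delta\in(0,1)$, with probability tending to one as $\eta\to0$, there is a layering such that:*

1. *for each $\ell<K$, every weight is within $\delta$ of its value in $A_\ell$ throughout $(1+\delta)T_\ell\le t\le(1-\delta)T_{\ell+1}$;*
2. *every weight is within $\delta$ of its value in the complete chain $A_K$ throughout $(1+\delta)T_K\le t\le\eta^{-5/4}$.*

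The layers therefore appear one at a time, and the finished chain persists for much longer than it takes to form.

The inputs need carry no information about the grouping. If $W(0)=0$ and $b_2=\dots=b_N$, the process is invariant under permutations of neurons $2,\dots,N$, so all layerings are equally likely.

### Delayed Hebbian STDP satisfies the conditions

A presynaptic spike reaches the synapse after an axonal delay, which is part of the total synaptic latency. The delay shifts the STDP function (see [13] for the effects of such a shift on a single neuron). Any positive delay gives the signs required in (A).

**Proposition 2.** *Let $F(t)=F_0(t-d_{\rm ax})$, where $F_0$ is odd and positive on $(0,\infty)$. Let $a(t)=a_0(t-d)$, where $a_0$ is a log-concave density on $[0,\infty)$. If $0<d_{\rm ax}\le d$, then (A) holds. Moreover, (B) and $2\sigma<\theta_-$ hold in each of the following cases.*

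*(i) Any coupling $\rho<1$: neuron 1 has the unique largest input, $b_1\le(1+w)b_{\min}$, $\mu$ lies between the two largest values of $f_{1,0}b_i$, and $d_{\rm ax}=d$ is sufficiently large.*

*(ii) Weak coupling: $4Mf_{2,0}<f_{1,0}$, $b_1=(1+w)b$, all other inputs equal $b$, $\mu=(1+w/2)f_{1,0}b$, and $\rho$ is sufficiently small.*

For example, inputs drawn independently and uniformly from $[b,(1+w)b]$ almost surely have the form required in (i). In (ii), the starter's advantage equals the drive from a single synapse.

For the antisymmetric STDP function and the synaptic current of [9], with a sufficiently small positive $d_{\rm ax}$, the inequality in (ii) holds when $d\ge3\ln(1.13M)$ ms. This gives 5.2 ms for $M=5$ and 14.2 ms for $M=100$.

### High order motifs make a layer recruit as a unit

Suppose that $L_0,\dots,L_\ell$ have formed, and call the remaining neurons the *pool*. The weak synapses $X$ from $L_\ell$ to the pool have drift $XQ_\ell$.

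For $\ell\ge1$, the motifs $\{2,1\},\{3,2\},\dots$ make $\nu_\ell$ positive, so $Q_\ell$ has a simple leading eigenvalue with a positive eigenvector. Growth from the noise level aligns every row of $X$ with this eigenvector. All members of $L_\ell$ then rank the pool neurons in the same order, and competition selects the top $M$.

The motifs $\{1,1\}$ and $\{0,\beta\}$ remove synapses within a layer and synapses that point backward. Competition removes shortcuts, and self depression prevents other chains from starting in the pool.

## Discussion

Theorem 1 shows that the cooperation identified in [9] suffices to build chains of every size, under (A)–(C) and slow learning. The width constrains the biophysical parameters. The length affects only the duration of growth and how small the learning rate must be.

**Relation to previous mechanisms.** Sequential recruitment under a limit on synaptic resources is the mechanism of Jun and Jin [3]. Here the correlations that guide recruitment arise within the network, from Poisson spiking. The emergence of the fastest neuron as the root of a feedforward network was described for coupled oscillators in [14]. Mathematically, the partial chains act as a sequence of saddles. The logarithmic passage times are those familiar from small random perturbations of saddles and heteroclinic networks [15, 16].

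**Limits of the result.** The simulations in [9] use identical inputs, balanced inhibition and initial weights of finite size. The theorem does not cover that regime. We have not estimated how small $\eta$ must be for a given $N$, and the proof may require very slow learning. When the inputs are nearly equal, (B) confines $\mu$ to a narrow interval. Finally, the theorem concerns connectivity. Stable propagation of synchronous volleys requires neuronal nonlinearities that the model lacks.

## Methods

### Network dynamics on the time scale of learning

We write $|\cdot|$ for the largest absolute entry of a matrix, $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and $\Lambda=\ln(1/\eta)$. Positive constants $c,C$ may depend on $N$ and the fixed parameters. They do not depend on $\eta$ or on the small exponent $\kappa$ used below. "With high probability" (w.h.p.) refers to $\eta\to0$.

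We construct the spikes by thinning independent Poisson measures on $\mathbb R\times\mathbb R_+$ [17]. Since $a$ and the weights are bounded, the spike count is dominated by a linear birth process with immigration. All its moments are therefore finite on bounded time intervals.

Fix $\bar\rho\in(\rho,1)$, and let $\mathcal W$ be the set of admissible weight matrices with row sums at most $\bar\rho$. Because $|f_{\alpha,\beta}|\le\sup|F|$, the series (3) is smooth in a neighborhood of $\mathcal W$. We freeze the weights permanently just before any jump that would leave $\mathcal W$. We will see that w.h.p. this does not happen during the times considered.

Except in the proof of Lemma 5, we now measure time in units of $1/\eta$. Let $\xi(t)$ be the sum of all STDP increments up to $t$, before clipping or freezing, minus $\int_0^t\Delta(W)\,dv$. Until freezing,

$$dW=G(W)\,dt+d\xi+d\Gamma,\qquad G_{ij}=\Delta_{ij}-\mu W_{ij}-\phi\Big(\sum_kW_{ik}\Big)-\phi\Big(\sum_kW_{kj}\Big).\tag{8}$$

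The clipping term $\Gamma_{ij}$ increases only when $W_{ij}=0$ and decreases only when $W_{ij}=w$.

We use two facts about clipping. First, the map from an unclipped to a clipped path is Lipschitz in the supremum norm [18]. Hence (8) with $\xi=0$ has unique solutions $\bar W$ within $\mathcal W$. If $\xi$ oscillates by at most $\varepsilon$ on each unit interval, Gronwall's inequality gives

$$|W(t)-\bar W(t)|\le Ce^{C(t-s)}\big(|W(s)-\bar W(s)|+\varepsilon\big),\qquad t\ge s.\tag{9}$$

Second, suppose that a weight $y$ has drift at most $-ky+u(v)$ on $[t_0,t]$, with $k\ge0$. Integrating from the last time at which the lower bound acted gives

$$y(t)\le\max\Big\{e^{-k(t-t_0)}y(t_0)+J(t_0),\ \sup_{t_0\le s\le t}J(s)\Big\},\qquad
J(s)=\int_s^te^{-k(t-v)}(u\,dv+d\xi).\tag{10}$$

The same bound applies to the distance of a weight from $w$, with the sign of $\xi$ reversed. In particular, a drift below $-c<-\varepsilon$ keeps $y$ below $y(t_0)+\varepsilon$.

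### Motif coefficients of delayed STDP functions

*Proof of Proposition 2.* Oddness of $F_0$ gives $f_0=0$. For $k\ge1$, the density $c_k$ of $\sum_{i\le k}(Z_i-Z_i')$ is even and log-concave, hence nonincreasing in $|t|$. Thus $h_k=F_0*c_k$ is odd, and for $y>0$,

$$h_k(y)=\int_0^\infty F_0(u)\,[c_k(u-y)-c_k(u+y)]\,du>0 .$$

The inequality is strict because the bracket is nonnegative and integrates to $\int_{-y}^yc_k>0$.

Put $h_0=F_0$. In (4), pair off $k=\min(\alpha,\beta)$ variables of each kind. Then $f_{\alpha,\beta}=\mathbb E\,h_k(Z-d_{\rm ax})$, where $Z$ is the signed sum of the unpaired variables. If $\alpha>\beta$, then $Z>d\ge d_{\rm ax}$ almost surely. If $\alpha\le\beta$, then $Z\le0$. This proves (A).

In case (i), the coefficients $f_{\beta+1,\beta}$ do not depend on $d$, and $\theta_-=f_{1,0}b_1-\mu>0$. Each $f_{\beta+n,\beta}$ with $n\ge2$ tends to zero as $d\to\infty$. Bounding the supremum in (5) by a sum, dominated convergence gives $\sigma\to0$.

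In case (ii), $\theta_-=f_{1,0}b\rho/(2M)$ and $\sigma=f_{2,0}b\rho+O(\rho^2)$. Condition (B) is immediate in both cases. ∎

For the numerical example, measure time in ms. The functions in [9] are
$$a_0(t)\propto e^{-t/5}(1-e^{-t/1000}),\qquad F_0(t)\propto e^{-t/3}(1-e^{-t/2000}),\qquad t>0,$$
and $a_0$ is log-concave. At $d_{\rm ax}=0$ we have $f_{\alpha,0}\propto u^\alpha-v^\alpha$, where $u>v$ are the Laplace transforms of $a$ at $1/3$ and $1/3+1/2000$. Therefore
$$f_{2,0}/f_{1,0}=u+v<2u<0.2822\,e^{-d/3}.$$
The stated bound on $d$ follows, and it persists for small $d_{\rm ax}$ by continuity.

### The synaptic drift in a partial chain

From now on we assume (A)–(C). Fix $A=A_\ell$ with $\ell<K$, let $U$ be its pool, and write $Q=Q_\ell$. We distinguish four classes of synapses:

- *frontier* synapses $X$, from $L_\ell$ to $U$;
- *return* synapses $V$, from $U$ to the layers $L_m$ with $m\le\min(1,\ell)$;
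- *pool* synapses, within $U$;
- all others, which we call *pinned*.

Let $A[X]$ be $A$ with its frontier block replaced by $X$, and let $X_i$ be row $i$ of $X$.

**Lemma 3.** *Each column of $Q$ has sum at least $\theta_-$, and its positive entries sum to at most $\theta_+$. For every $X$ with entries in $[0,w]$, the drift at $A[X]$ has the following properties.*

*(a) On frontier synapses,*
$$G_{ij}=(XQ)_{ij}-\phi\Big(\sum_kX_{ik}\Big)-\phi\Big(\sum_kX_{kj}\Big).\tag{11}$$

*(b) A pinned synapse has drift at least $c$ if its weight is $w$, and at most $-c$ if its weight is zero.*

*(c) Pool synapses have nonpositive drift. A return synapse from $i\in U$ has drift at most $-c\min_jX_{ij}$.*

*At the complete chain $A_K$, every synapse satisfies (b).*

*Proof.* Regard $U$ as layer $\ell+1$. Every nonzero synapse of $A[X]$ advances by one layer. Hence only motifs with $\alpha-\beta=n$ contribute to a synapse that advances by $n$ layers. Row sums are at most $\rho$, so all rates are at most $\bar r$. Rates in $L_1,\dots,L_\ell$ are at least $(1+w)b_{\min}$.

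For $j\in L_\ell$ and $k\in L_{\ell-\beta}$ with $\beta\ge1$, we have $(A^\beta)_{jk}=w\rho^{\beta-1}$. Substitution in (3) gives (11). The bounds on $Q$ follow from (5), (6) and the bounds on the rates. The off-diagonal entries of $Q$ are positive, so the Perron–Frobenius theorem also gives $\theta_\ell\in[\theta_-,\theta_+]$.

For (b) there are four cases.

- A synapse from $j\in L_m$ to $L_{m+1}$, with $m<\ell$, has drift at least $w\sum_k(Q_m)_{kj}-2p\ge w\theta_--2p>0$.
- Consider a synapse that advances by $n\ge2$ layers. Entries of $A[X]^\alpha$ are at most $w\rho^{\alpha-1}$, and row sums of $A[X]^\beta$ are at most $\rho^\beta$. Thus $\Delta_{ij}\le\sigma w$. The presynaptic neuron has total output $\rho$, so the drift is at most $\sigma w-p<0$.
- A synapse between chain neurons that stays within a layer, or points backward, receives only nonpositive terms. The term $\{1,1\}$, or the appropriate term $\{0,\beta\}$, is strictly negative and independent of $X$.
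- A synapse from $U$ to $L_m$ with $m\ge2$ has $\Delta_{ij}\le0$. Its target has total input $\rho$, so the drift is at most $-p$.

The same cases cover every synapse of $A_K$.

All terms in (c) are nonpositive. For a return synapse from $i$ to $k\in L_m$, retain the term $f_{0,n}\,r_k\,(A[X]^n)_{ik}$ with $n=\ell+1-m$. It is at most $-c\min_jX_{ij}$. ∎

Consequently, if $X(t)$ follows the drift (11) with clipping, then $A[X(t)]$ solves the full noise-free equation.

### Competition selects a complete layer

Choose $\min(M,|U|)$ neurons of $U$ and call them *winners*. Call the others *losers*. Define the gap

$$g=\min\{X_{ij}-X_{lj}:\ i\text{ a winner},\ l\text{ a loser},\ j\in L_\ell\}.$$

If there are no losers, use a fictitious loser whose row is identically zero.

**Lemma 4.** *Let $X$ follow (11) with clipping. Suppose that initially $g=g_0>0$ and all column sums are at most $W_{\max}$. From time $C\ln(w/g_0)$ onward, every entry of a winner equals $w$ and every entry of a loser equals zero.*

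*Proof.* No entry of a column can increase while the penalty $\phi$ on that column exceeds $\theta_+w$. Column sums therefore remain at most $W_{\max}+\theta_+w/\psi$.

Condition (C) gives $W_{\max}=Mw-p/\psi>(M-1)w$. By convexity,
$$\phi((M-1)w+x)\le px/w,\qquad 0\le x\le w.$$

The entries of $X$ and the gap $g$ are Lipschitz in time. At almost every time, $\dot g=\dot X_{ij}-\dot X_{lj}$ for any minimizing triple, and entries that lie at a bound have derivative zero. Consider such a time with $0<g<w$. Write $x=X_{ij}$ for the smallest winner entry in column $j$, and $y=X_{lj}$ for the largest loser entry.

*Case $y=0$.* Then $x=g$, and every entry of $X_i$ is at least $g$. Since the off-diagonal entries of $Q$ are positive, $(X_iQ)_j\ge\theta_-g$. Both sums in (11) are at most $(M-1)w+x$. Hence $\dot g\ge(\theta_--2p/w)g$.

*Case $y>0$, $x=w$.* Every entry of $X_l$ is at most $w-g=y$. Column $j$ has sum at least $Mw+y$. Hence
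$$\dot g=-\dot y\ge p+(\psi-\theta_+)y\ge pg/w.$$

*Case $0<y<x<w$.* The column penalty cancels. As in the first case, $((X_i-X_l)Q)_j\ge\theta_-g$, so $\dot g\ge\theta_-g-\phi(\sum_kX_{ik})$.

This row penalty is at most $p$, and it vanishes unless $x>w-p/\psi$. In that event all $M$ winners exceed $w-p/\psi$ in column $j$. The bound on the column sum then gives $y\le((M-1)p+\theta_+w)/\psi$, and
$$g\ge w-(Mp+\theta_+w)/\psi\ge w/2.$$
The penalty is therefore at most $2pg/w$, and again $\dot g\ge(\theta_--2p/w)g$.

Thus $\dot g\ge cg$ until $g=w$, which is the asserted state. That state is an equilibrium: winners have drift at least $w\theta_--2p>0$, and losers have drift $-p$. ∎

### Fluctuations generated by the spikes

**Lemma 5.** *(a) For each $\kappa>0$, w.h.p. $\xi$ oscillates by at most $\eta^{1/2-\kappa}$ on every unit interval in $[0,\Lambda^2]$, and by at most $\eta^{1/8}$ on every unit interval in $[0,\eta^{-1/4}]$.*

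*(b) Fix a partial chain $A$ and a deterministic time $\tau$. On an extension of the probability space there is a matrix-valued Brownian motion $B$, independent of the history up to $\tau$ and with law depending only on $A$, such that w.h.p.*
$$|\xi(\tau+t)-\xi(\tau)-\sqrt\eta\,B(t)|\le\eta^{7/12}$$
*for all $t\le\Lambda^2$ for which $|W-A|\le\eta^{1/4}$ throughout $[\tau,\tau+t]$.*

*(c) The frontier coordinates of $B$ have nonsingular covariance. The range of the joint covariance of the frontier and return coordinates contains the vector $\mathbf e$ that equals $+1$ on the former and $-1$ on the latter.*

*Proof.* In this proof, $t,m,n$ refer to the original time scale of the spikes. We call the time in (8) slow time.

**Moments.** Put $\lambda^*=\max_i\lambda_i$ and
$$I_k(t)=\int_{0<s<t}a(t-s)\,(dS_k(s)-\lambda_k(s)\,ds).$$
Since $W\in\mathcal W$, we have $\lambda^*\le b_1+\bar\rho\,a*\lambda^*+\sum_k|I_k|$. For $j\ge2$, Kunita's inequality [19] gives
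$$\mathbb E|I_k(t)|^j\le C_j\,\mathbb E\Big[\Big(\int a(t-s)^2\lambda_k\,ds\Big)^{j/2}+\int a(t-s)^j\lambda_k\,ds\Big].$$
The finite number $u=\sup_{t\le T}\|\lambda^*(t)\|_j$ therefore satisfies $u\le b_1+\bar\rho u+C_j(1+\sqrt u)$. It is thus bounded independently of $T$.

It follows that spike counts in unit intervals have uniformly bounded moments of every order. Let $\Phi_n(S)_{ij}$ be the sum of $F(t-s)$ over spike pairs of $i,j$ whose later spike lies in $(n,n+1]$. By the exponential decay of $F$, this sum also has uniformly bounded moments, even with $|F|$ in place of $F$.

These bounds hold equally for fixed weights in $\mathcal W$ and, by monotone convergence, for the corresponding stationary processes.

**Comparison with fixed weights.** Let $A\in\mathcal W$ be determined by the history $\mathcal F_m$ up to time $m$. Let $S^{A,m}$ be the process with fixed weights $A$, started with an empty past at $m$ and built from the same Poisson measures. Let $S$ be the plastic process, or a fixed-weight process begun no later than $m$, and denote its weights by $W(t)$.

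For $n=m+h$ with $h\ge1$, put $\epsilon=\sup_{m\le t\le n+1}\|W(t)-A\|_2$. We claim that

$$\|\Phi_n(S)-\Phi_n(S^{A,m})\|_k\le C(h\epsilon+e^{-ch})^{3/(4k)},\qquad k=1,2.\tag{12}$$

Write $\lambda'$ for the intensities of $S^{A,m}$. Spikes that belong to only one of the two processes have intensity $|\lambda_i-\lambda_i'|$. Set $e(t)=\mathbb E\max_i\mathbb E[\,|\lambda_i(t)-\lambda'_i(t)|\mid\mathcal F_m]$. Equation (1) gives
$$e(t)\le\bar\rho\int_m^ta(t-s)e(s)\,ds+C\epsilon+Ce^{-c(t-m)} .$$
Decrease $c$ so that $\bar\rho\int a(t)e^{ct}dt<1$. Iteration then yields $e(t)\le C(\epsilon+e^{-c(t-m)})$.

The two processes therefore agree on $(m+h/2,n+1]$ except with probability $C(h\epsilon+e^{-ch})$. When they agree there, only pairs separated by at least $h/2$ contribute to the difference, which has $L^k$ norm at most $Ce^{-ch}$. On the exceptional event, use Hölder's inequality with the moments of order $4k$. This proves (12).

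**Proof of (a).** Take $h=\lceil\Lambda^2\rceil$. For deterministic $A$, let $D_n(A)$ be $\Phi_n(S^{A,n-h})$ minus its mean. By (12), that mean is within $Ce^{-ch}$ of the stationary mean $\Delta(A)$.

During $h+1$ units of time, the weights change by at most $C\eta h$ in $L^2$. A second use of (12) gives
$$\Big\|\Phi_n(S)-\int_n^{n+1}\Delta(W)\,dt-D_n(W(n-h))\Big\|_1\le\eta^{3/4}\Lambda^C .$$

Consider a slow interval of length at most $\Lambda^2$. On it, the increments of $\xi$ equal those of $\eta\sum_nD_n(W(n-h))$, up to an error whose supremum has mean at most $\eta^{3/4}\Lambda^C$. This bound also absorbs the first $h$ unit intervals. It absorbs incomplete unit intervals as well, since fourth moments bound the largest of them by $C\eta(\Lambda^2/\eta)^{1/4}$ in mean.

Along each residue class of $n$ modulo $h+1$, the variables $D_n(W(n-h))$ are martingale differences with bounded variance. By Doob's inequality, the expected oscillation of $\xi$ on a slow interval of length two is at most $\eta^{1/2}\Lambda^C$. Markov's inequality and a union bound prove (a).

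**Proof of (b).** Count unit intervals from $\tau/\eta$. By (12), the variables
$$[D_n(W(n-h))-D_n(A)]\,\mathbf 1\{|W(n-h)-A|\le\eta^{1/4}\}$$
have $L^2$ norm at most $\eta^{3/32}\Lambda^C$. They are again martingale differences along residue classes. On the times specified in (b), replacing $D_n(W(n-h))$ by $D_n(A)$ thus costs at most $\eta^{19/32}\Lambda^C=o(\eta^{7/12})$ in expected supremum.

Let $S^A$ be the stationary process with weights $A$, built from the same Poisson measures after $\tau/\eta$ and from independent copies before that time. By (12), we may replace $D_n(A)$ by the stationary sequence $\Phi_n(S^A)-\Delta(A)$ at negligible cost.

We use the following special case of Gouëzel's invariance principle [20, Theorem 1.2]. Consider a centered stationary vector sequence with all moments finite. Suppose that
$$|\mathbb Ee^{i(Y_1+Y_2)}-\mathbb Ee^{iY_1}\,\mathbb Ee^{iY_2}|\le Ce^{-ck}$$
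whenever $Y_1,Y_2$ are finite linear combinations of its coordinates, with coefficients bounded by one, and the terms in $Y_2$ follow those in $Y_1$ after a gap $k$. Then the normalized covariances of the partial sums converge to a possibly singular matrix $\Sigma$. Moreover, the partial sums can be coupled to a Brownian motion of covariance $\Sigma$ with almost sure error $o(n^{1/3})$.

To check the hypothesis, restart the process with an empty past at the beginning of the gap. This makes $Y_2$ independent of $Y_1$, and by (12) changes it by at most $Ce^{-ck}$ in $L^1$. After rescaling, the error of the Brownian coupling is w.h.p. at most $\eta(\Lambda^2/\eta)^{1/3}=o(\eta^{7/12})$. This proves (b).

**Proof of (c).** In $S^A$, the pool neurons are Poisson processes, independent of each other and of the chain. Consider a combination $\sum(u_{ij}B_{ij}+v_{ij}B_{ji})$ over pool neurons $i$ and chain neurons $j$. Up to boundary terms bounded in $L^2$, the corresponding sum of spike pairs over $[0,T]$ is $\sum_i\int_0^Tg_i\,dS_i$, where
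$$g_i(t)=\sum_j\int[u_{ij}F(t-s)+v_{ij}F(s-t)]\,dS_j(s).$$
Conditioning on the spikes of the chain shows that its variance is at least $T\sum_ib_i\,\mathbb E g_i^2$.

The spectral density of the stationary spike trains is [12]
$$[I-\tilde a(\omega)A]^{-1}\operatorname{diag}(r)\,[I-\tilde a(-\omega)A^T]^{-1},$$
where $\tilde a$ is the Fourier transform of $a$. It is bounded below by $cI$. Parseval's identity now gives

$$\operatorname{Var}\sum_{i,j}\big(u_{ij}B_{ij}(1)+v_{ij}B_{ji}(1)\big)\ge c\sum_{i,j}\int[u_{ij}F(t)+v_{ij}F(-t)]^2dt .\tag{13}$$

Taking $v=0$ proves the first assertion.

If the variance vanishes, (13) forces $|u_{ij}|=|v_{ij}|$. The case $u_{ij}=-v_{ij}\ne0$ would make $F$ even, contradicting $f_{1,0}>0>f_{0,1}$. So every null vector has $u=v$ and is orthogonal to the vector with $u=1$, $v=-1$. The latter therefore lies in the range of the covariance. Restricting it to the frontier and return coordinates gives $\mathbf e$. ∎

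### Recruitment of one layer

**Lemma 6.** *There are constants $C_0,C_1\ge1$ such that the following holds for all sufficiently small $\kappa>0$. Let $A=A_\ell$ with $\ell<K$, let $\theta=\theta_\ell$, and let $\tau=O(\Lambda)$ be deterministic. Except on an event of vanishing probability, if the weights are not yet frozen and $|W(\tau)-A|\le\eta^{1/2-\kappa}$, then:*

*(i) $|W(\tau+t)-A|\le\eta^\kappa$ for $0\le t\le(\frac1{2\theta}-C_0\kappa)\Lambda$;*

*(ii) at $t=(\frac1{2\theta}+C_0\kappa)\Lambda$, the weights are not frozen and $|W(\tau+t)-A'|\le\eta^{1/2-C_1\kappa}$, where $A'$ extends $A$ by one layer of $\min(M,|U|)$ neurons.*

*Proof.* Take $\tau$ as the origin of time, put $\varepsilon=\eta^{1/2-\kappa}$, and work on the event of Lemma 5(a). Let $q$ be the positive unit eigenvector of $Q$ with eigenvalue $\theta$, and put $z_i=q\cdot X_i$. By (B),
$$\mu_0=\mu-f_{1,0}\max_{i\ne1}b_i>0.$$

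**Step 1: only frontier synapses can grow.** Write $W=A[X]+R$, and let $P$ be the pinned part of $R$. Every row or column sum of $A$ is $0$, $w$ or $\rho$, and $w<W_{\max}<\rho$. Hence $G$ is smooth near $A$, and
$$G(W)=G(A[X])+DG(A)R+O(|W-A|\,|R|).$$

To compute $DG(A)R$ on synapses that touch the pool, retain the terms of (3) with exactly one factor from $R$. Together with Lemma 3, this gives, for $i\in U$,

$$\begin{aligned}
G_{ki}&\le-\mu_0W_{ki}+C\mathcal E &&(k\in U\text{ or }k=1),\\
G_{ki}&\le-\mu_0W_{ki}+CW_{1i}+C\mathcal E &&(k\in L_1,\ \ell\ge1),\\
G_{ij}&=(XQ)_{ij}+O(|V|+\mathcal E) &&(j\in L_\ell),
\end{aligned}\tag{14}$$

where $\mathcal E=|P|+|W-A|\,|R|$. For $k\in U$ we dropped the nonpositive term $f_{0,1}b_kW_{ik}$. The term $CW_{1i}$ bounds the contribution $f_{2,0}b_iwW_{1i}$. Pool synapses do not enter the other drifts linearly, because a motif joining the pool to the chain already contains one small factor.

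Suppose that $|W-A|\le\delta_0$, a small constant. Lemma 3(b) and (10) give $|P|\le C\varepsilon$. Apply (10) to the first line of (14), and then to the second. This gives $\sup|R|\le C\varepsilon+C\delta_0\sup|R|$.

Fix $\delta_0$ small enough to absorb the last term, and with $N\delta_0\le W_{\max}$. Then $|R|\le C\varepsilon$ until $|W-A|$ first exceeds $\delta_0$.

**Step 2: every frontier row leaves the noise level.** Return synapses depress frontier synapses, and both start at the level of the noise. We must show that the frontier prevails in every row. Set
$$s_0=2\kappa\Lambda/\mu_0,\qquad t_1=s_0+(3+4/\theta)\kappa\Lambda,\qquad t_2=t_1+C_2\kappa\Lambda,$$
where the constant $C_2$ will be chosen in Step 3.

Since $A$ is an equilibrium, (9) gives $|W(t_1)-A|\le\eta^{1/2-C\kappa}$, with $C$ independent of $C_2$. For $\kappa$ small, it also gives $|W-A|\le\eta^{1/4}$ on $[0,t_2]$. Lemma 5(b) therefore applies throughout this interval.

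Extend $B$ to a two-sided Brownian motion. Standard Gaussian bounds give, w.h.p.,
$$|B(t)-B(s)|\le\Lambda|t-s|^{1/3},\qquad \Big|\int_t^\infty e^{-\theta(v-t)}dB(v)\Big|\le\Lambda,$$
for all $s,t\in[0,\Lambda^2]$ with $|t-s|\le1$.

Suppose that a weight lies within $C\varepsilon$ of a bound, and has drift of size at least $x\gg\varepsilon$ toward that bound on $[t-1,t]\subset[0,t_2]$. By (10), its distance from the bound at time $t$ is at most

$$2\eta^{7/12}+\sup_{u\ge0}\big(\sqrt\eta\,\Lambda u^{1/3}-xu\big)\le2\eta^{7/12}+\eta^{3/4}\Lambda^{3/2}x^{-1/2}.\tag{15}$$

For pinned synapses we may take $x=c$. Hence $\mathcal E\le C\eta^{7/12}$ on $[1,t_2]$.

Next we bound $V$ using only the upward fluctuations of its own noise. With $e$ ranging over return synapses, define
$$\Omega_0(t)=\max_e\sup_{s\le t}e^{-\mu_0(t-s)/2}[B_e(t)-B_e(s)],\qquad
\Omega(t)=\Omega_0(t)+\int_{-\infty}^te^{-\mu_0(t-v)}\Omega_0(v)\,dv .$$
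These processes are nonnegative and stationary, with finite means. Integration by parts gives $\int_s^te^{-\mu_0(t-v)}dB_e\le3\Omega_0(t)$.

Apply (10) from time 1 to the first two lines of (14). The initial values contribute at most $C\varepsilon(1+t)e^{-\mu_0t}$. Therefore

$$|V(t)|\le C\sqrt\eta\,\Omega(t)+o(\sqrt\eta),\qquad s_0\le t\le t_2 .\tag{16}$$

Clipping can only increase $z_i$ during this period, and $z_i\ge0$. Combining the last line of (14) with (16), we obtain a constant $C_3$ such that
$$e^{-\theta(t-s)}z_i(t)\ge\sqrt\eta\,[H_i(s)-o(1)],\qquad
H_i(s)=\int_s^\infty e^{-\theta(v-s)}\big(q\cdot dB_i(v)-C_3\Omega(v)\,dv\big),$$
uniformly for $s\ge s_0$ and $s+\kappa\Lambda\le t\le t_2$. Here $B_i$ is row $i$ of the frontier block of $B$.

We claim that $\mathbb P(H_i(0)>2)>0$. Add the path $x\min(t_+,1)\,\mathbf e$ to the frontier and return coordinates of $B$. By Lemma 5(c) and the Cameron–Martin theorem, the new law is equivalent to the old one. The shift is nonincreasing in every return coordinate, so it does not increase $\Omega$. It therefore raises $H_i(0)$ by at least $cx$. Taking $x$ large proves the claim.

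The sequence $(H_i(s))_{s\in\mathbb Z}$ is stationary and ergodic, because it is a function of the shifted Brownian increments. Hence, w.h.p., each $i\in U$ has an integer $s\in[s_0,s_0+\kappa\Lambda]$ with $H_i(s)>2$. By the choice of $t_1$,
$$z_i(t)\ge\eta^{1/2-4\kappa}\qquad\text{for all }i\in U,\ \ t_1-2\le t\le t_2 .$$

**Step 3: fresh noise separates the rows.** All entries of $e^{Q}$ are positive, and those of $e^{vQ}$ are nonnegative for $v\ge0$. Variation of constants in (14) gives $X_{ij}(t+1)\ge cz_i(t)-C\varepsilon$. Thus all frontier weights exceed $\eta^{1/2-3\kappa}$ on $[t_1-1,t_2]$, and they are not clipped there.

By Lemma 3(c) and $|R|\le C\varepsilon$, every return synapse has drift below $-\eta^{1/2-2\kappa}$ on this interval. Equation (15) then gives
$$|V|+\mathcal E\le\eta^{1/2+\kappa/2}\qquad\text{on }[t_1,t_2].$$

Apply Lemma 5(b) again at $t_1$. This gives a Brownian motion $B'$ independent of $X(t_1)$. Put
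$$\zeta_i=z_i(t_1)+\sqrt\eta\int_0^\infty e^{-\theta v}q\cdot dB'_i(v).$$
By Lemma 5(c), the integrals form a nonsingular Gaussian vector. Hence, w.h.p.,
$$\sqrt\eta\le\zeta_i\le\eta^{1/2-C\kappa},\qquad |\zeta_i-\zeta_l|\ge\sqrt\eta/\Lambda\quad(i\ne l).$$

Variation of constants on $[t_1,t_2]$ now gives, at $t=t_2$,

$$e^{-\theta(t-t_1)}X_i(t)=\zeta_i\,q+O(\eta^{1/2+\kappa/2}).\tag{17}$$

To see this, note that the drift error and the Brownian coupling error contribute $O(\eta^{1/2+\kappa/2})$. Since $\theta$ is a simple eigenvalue, the components orthogonal to $q$ contribute at most $\eta^{1/2-C\kappa}e^{-c(t_2-t_1)}$. The same bound covers the omitted tail of the Gaussian integral. Choose $C_2$ so that this bound and $\varepsilon e^{-\theta(t_2-t_1)}$ are both at most $\eta^{1/2+\kappa}$.

**Step 4: amplification preserves the ranking.** After $t_2$, until a frontier weight is clipped or $|W-A|$ exceeds $\delta_0$, Step 1 and (14) give
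$$X(t)=X(t_2)e^{Q(t-t_2)}+O(\varepsilon e^{\theta(t-t_2)}).$$
Thus (17) continues to hold. Its right side is positive, so no clipping occurs. It therefore holds up to the time $t_3$ defined by
$$e^{\theta(t_3-t_1)}\max_i\zeta_i=\delta_0/2.$$

The bounds on $\zeta_i$ give $|t_3-\Lambda/(2\theta)|\le C\kappa\Lambda$. On $[t_2,t_3]$ we have $|X(t)|\le\delta_0e^{-\theta(t_3-t)}$. This proves (i) for $C_0$ large.

**Step 5: selection.** Take as winners the $\min(M,|U|)$ neurons with the largest $\zeta_i$. By (17), the gap at $t_3$ satisfies
$$g\ge c\,e^{\theta(t_3-t_1)}\sqrt\eta/\Lambda\ge\eta^{C\kappa}.$$

By Lemmas 3 and 4, the noise-free solution started from $A[X(t_3)]$ reaches the extended chain $A'$ within time $C\kappa\Lambda$ and stays there. For $C_0$ large, it has arrived by the time specified in (ii). The actual weights start within $C\varepsilon$ of this solution, and the elapsed time is $O(\kappa\Lambda)$. By (9), they remain within $\eta^{1/2-C_1\kappa}$ of it.

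All these estimates hold up to any freezing time, and they keep the row sums below $\rho+o(1)$. By Lemma 5(a), all jumps are $o(1)$. Hence freezing does not occur. ∎

### Formation and persistence of the complete chain

*Proof of Theorem 1.* Let $\kappa$ be small. Set $\kappa_\ell=C_1^\ell\kappa$, $\tau_0=0$, and
$$\tau_{\ell+1}=\tau_\ell+\Big(\frac1{2\theta_\ell}+C_0\kappa_\ell\Big)\Lambda .$$
For each fixed sequence of layers, these times are deterministic. There are finitely many such sequences, so w.h.p. the implication in Lemma 6 holds for all of them at once.

Initially $|W-A_0|\le\sqrt\eta$. Induction therefore produces a layering with
$$|W(\tau_\ell)-A_\ell|\le\eta^{1/2-\kappa_\ell},\qquad \ell\le K.$$
Moreover $\tau_\ell=\eta T_\ell+O(\kappa\Lambda)$. For $\kappa$ small in terms of $\delta$, Lemma 6(i) gives the first assertion.

By Lemma 3, in a fixed neighborhood of $A_K$ every weight is driven toward its bound with strength at least $c$. Lemma 5(a) and (10) then keep $|W-A_K|\le C\eta^{1/8}$ from $\tau_K$ until time $\eta^{-1/4}$, again without freezing. On the original time scale this is time $\eta^{-5/4}$, which gives the second assertion. ∎

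## References

1. Abeles M. *Corticonics: Neural Circuits of the Cerebral Cortex.* Cambridge University Press; 1991.
2. Long MA, Jin DZ, Fee MS. Support for a synaptic chain model of neuronal sequence generation. *Nature.* 2010;468:394–399.
3. Jun JK, Jin DZ. Development of neural circuitry for precise temporal sequences through spontaneous activity, axon remodeling, and synaptic plasticity. *PLoS ONE.* 2007;2:e723.
4. Waddington A, Appleby PA, de Kamps M, Cohen N. Triphasic spike-timing-dependent plasticity organizes networks to produce robust sequences of neural activity. *Front Comput Neurosci.* 2012;6:88.
5. Weissenberger F, Meier F, Lengler J, Einarsson H, Steger A. Long synfire chains emerge by spike-timing dependent plasticity modulated by population activity. *Int J Neural Syst.* 2017;27:1750044.
6. Miller A, Jin DZ. Potentiation decay of synapses and the length distributions of synfire chains self-organized in recurrent neural networks. arXiv:1307.7785; 2013.
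7. Fiete IR, Senn W, Wang CZH, Hahnloser RHR. Spike-time-dependent plasticity and heterosynaptic competition organize networks to produce long scale-free sequences of neural activity. *Neuron.* 2010;65:563–576.
8. Zheng P, Triesch J. Robust development of synfire chains from multiple plasticity mechanisms. *Front Comput Neurosci.* 2014;8:66.
9. Ravid Tannenbaum N, Burak Y. Shaping neural circuits by high order synaptic interactions. *PLoS Comput Biol.* 2016;12:e1005056. arXiv:1605.03005.
10. Robert P, Vignoud G. Averaging principles for Markovian models of plasticity. *J Stat Phys.* 2021;183:47.
11. Dexheimer N, Gaudlitz S, Schmidt-Hieber J. Spike-timing-dependent Hebbian learning as noisy gradient descent. arXiv:2505.10272; 2025.
12. Hawkes AG. Point spectra of some mutually exciting point processes. *J R Stat Soc B.* 1971;33:438–443.
13. Babadi B, Abbott LF. Intrinsic stability of temporally shifted spike-timing dependent plasticity. *PLoS Comput Biol.* 2010;6:e1000961.
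14. Takahashi YK, Kori H, Masuda N. Self-organization of feedforward structure and entrainment in excitatory neural networks with spike-timing-dependent plasticity. *Phys Rev E.* 2009;79:051904.
15. Kifer Y. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. *Israel J Math.* 1981;40:74–96.
16. Bakhtin Y. Noisy heteroclinic networks. *Probab Theory Relat Fields.* 2011;150:1–42.
17. Brémaud P, Massoulié L. Stability of nonlinear Hawkes processes. *Ann Probab.* 1996;24:1563–1588.
18. Kruk Ł, Lehoczky J, Ramanan K, Shreve S. An explicit formula for the Skorokhod map on $[0,a]$. *Ann Probab.* 2007;35:1740–1768.
19. Applebaum D. *Lévy Processes and Stochastic Calculus.* 2nd ed. Cambridge University Press; 2009. Theorem 4.4.23.
20. Gouëzel S. Almost sure invariance principle for dynamical systems by spectral methods. *Ann Probab.* 2010;38:1639–1671.
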